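\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\coker}{coker}

\begin{document}

\title{A Higher-Rate Scheme and Linear Capacity Results for Multi-Message Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user retrieves $D$ out of $K$ messages from $N\geq 2$ non-colluding replicated servers, and no server may learn which messages are wanted. When $K>2D$ and $D$ does not divide $K$, the known bounds on the download rate do not meet, even for linear schemes.

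For all of these parameters, we give a linear scheme whose rate is strictly higher than the best previously known rate. We also determine the linear capacity, over every finite field and with unrestricted subpacketization, when $D=2$ and when $K=2D+1$. For general $D$, we find the leading term of the gap between the linear capacity and $1-1/N$, both as $N$ grows and as $K$ grows. The converse results cover linear schemes only, and the new scheme uses a high degree of subpacketization.
\end{abstract}

\section{Introduction}
\emph{Private Information Retrieval (PIR)}~\cite{CGKS} allows a user to read from a replicated database without telling any server what is being read. For a single demand message, the largest possible download rate, or capacity, was found by Sun and Jafar~\cite{SJ17}.

Banawan and Ulukus~\cite{BU} introduced \emph{Multi-message PIR (MPIR)}, in which the user wants $D$ of the $K$ messages held by $N$ servers. They proved a general upper bound on the rate and met it with linear schemes when $K\leq 2D$ or $D\mid K$. In the remaining cases their bounds differ. For $(N,K,D)=(2,5,2)$, they are $17/28$ and $8/13$.

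Wang, Heidarzadeh, and Sprintson gave a scalar-linear scheme for $N=D+1$~\cite{WHS22}, and then a scheme with subpacketization degree $L$ for $N=DL+1$~\cite{WHS25}. The main theorem of~\cite{WHS25} places the capacity of linear MPIR between the rate of that scheme and the upper bound of~\cite{BU}. In~\cite{HWS25}, the same authors obtained the corresponding rate for every $N$, with higher subpacketization; it equals $82/135$ in the example above. The recent work~\cite{IH26} lists these schemes as the best known and the tightness of the upper bound as open.

In this work, we improve both sides of the main theorem of~\cite{WHS25}. On the achievability side, we add a jointly coded block to the sums of subpackets used in earlier schemes. This raises the rate whenever $K>2D$ and $D\nmid K$, at the price of giving up low subpacketization. On the converse side, we prove two families of inequalities that hold for linear schemes of any subpacketization degree. They show that the new scheme is optimal among linear schemes when $D=2$ or $K=2D+1$. In particular, the linear capacity for $(N,K,D)=(2,5,2)$ is $14/23$. For general $D$, they determine the gap between the linear capacity and $1-1/N$ up to a factor $1+o(1)$, as either $N$ or $K$ grows.

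\section{Problem Setup}
We write $[i]=\{1,\dots,i\}$ and fix a finite field $\F=\F_q$.

Each of $N$ servers stores the messages $X_1,\dots,X_K$, which are independent and uniformly distributed. A message consists of $L$ subpackets. Linear operations act in the same way on all symbols of a subpacket, so we may treat $X_k$ as a vector in $\F^L$.

The user wants the \emph{demand messages} $X_k$, $k\in W$, where $W$ is a uniformly random $D$-subset of $[K]$. The other messages are the \emph{interference messages}. The user sends each server one query, generated independently of the messages. In a \emph{linear} protocol, the query to server $n$ determines matrices $\Phi_{n,1},\dots,\Phi_{n,K}$ over $\F$, and the answer is $\sum_k\Phi_{n,k}X_k$. The number of rows may depend on the query. Two conditions must hold.
\begin{itemize}
\item \emph{Privacy:} the distribution of each single query does not depend on $W$.
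\item \emph{Recoverability:} the demand messages are determined by $W$, the queries, and the answers.
\end{itemize}

As in~\cite{WHS25}, the \emph{rate} is the entropy of the demand divided by the sum of the conditional entropies of the answers given their queries. For a linear protocol it equals
\[
\frac{DL}{\sum_{n=1}^N\mathbb{E}\operatorname{rank}[\Phi_{n,1},\dots,\Phi_{n,K}]}.
\]
The \emph{linear capacity} $\Clin$ is the supremum of the rate over all $L$ and all linear protocols. An upper bound on $\Clin$ therefore also bounds the capacity for a fixed $L$, which is the quantity studied in~\cite{WHS25}. We define $\varepsilon=\varepsilon(N,K,D)$ by
\[
\Clin=\frac{1-1/N}{1-\varepsilon}.
\]

Throughout, we assume that $N\geq2$, $D\geq2$, and $K>2D$, and we put
\[
M=K-D,\qquad w=K-2D+1,\qquad p=\lfloor K/D\rfloor,\qquad r=K-pD.
\]
In this notation, the upper bound of~\cite{BU} reads
\begin{equation}\label{eq:BU}
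N^{p}\varepsilon\leq 1-\frac rD\Big(1-\frac1N\Big).
\end{equation}

\section{Main Results}
For a real vector $x=(x_0,\dots,x_M)$, set $x_j=0$ for $j>M$, and define
\[
y_j=Nx_j-\sum_{t=0}^D\binom Dt x_{j+t},\qquad G_j=\sum_{i=0}^{j}\binom ji x_i\qquad(0\leq j\leq M).
\]
Let $\cV$ be the space of all $x$ with $y_j=0$ for $0\leq j<w$. Its elements are freely determined by the $D$ entries $x_w,\dots,x_M$. Let $\cX$ be the cone of all $x\in\cV$ such that
\begin{equation}\label{eq:cone}
x_j\geq0\quad(0\leq j\leq M),\qquad \sum_{j=i}^M\binom Mj y_j\geq0\quad(w\leq i\leq M).
\end{equation}
Let $\cX_0$ consist of the initial parts $(x_0,\dots,x_M)$ of the nonnegative sequences $(x_0,\dots,x_K)$ that satisfy
\begin{equation}\label{eq:old}
(N-1)x_j=\sum_{t=1}^D\binom Dt x_{j+t}\qquad(0\leq j\leq M).
\end{equation}
Finally, define
\[
R=\max_{x\in\cX\setminus\{0\}}\frac{N-1}{N-x_0/G_M},\qquad
R_0=\max_{x\in\cX_0\setminus\{0\}}\frac{N-1}{N-x_0/G_M}.
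\]
After normalizing $G_M=1$, each maximum is found by a linear program in $D$ variables.

The number $R_0$ is the best previously known rate. It is the rate in~\cite[Theorem~1]{HWS25}, where $x_j$ counts the sums requested from each $j$-subset of the messages. The scheme of~\cite{BU} is the choice $x_{M+1}=\dots=x_{K-1}=0$. For $N=DL+1$, $R_0$ is also the rate in~\cite[Theorem~1]{WHS25}: in the notation of that paper, the substitution $x_{i+j}=\alpha_i\beta_jP_{i,j}$, $x_0=\sum_jP_{0,j}$ turns the conditions on the probabilities into~\eqref{eq:old} and $G_M=1$.

\begin{theorem}\label{thm:1}
For $N\geq2$, $D\geq 2$, and $K>2D$, we have $\Clin\geq R\geq R_0$ over every finite field. If $D\nmid K$, then $R>R_0$.
\end{theorem}

The rate $R$ is optimal among linear protocols for two infinite families of parameters.

\begin{theorem}\label{thm:2}
For $N\geq2$ and every finite field, the linear capacity is as follows.
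\begin{itemize}
\item[(i)] If $D=2$ and $K\geq5$ is odd, then, with $\gamma=(\sqrt N-1)/(\sqrt N+1)$,
\[
\Clin=\Big(1-\frac1N\Big)\Big(1-\frac{1}{N^{K/2}}\cdot\frac{1+\gamma^{K-2}}{1-\gamma^{K-2}}\Big)^{-1}.
\]
\item[(ii)] If $D\geq 2$ and $K=2D+1$, then
\[
\Clin=\Big(1-\frac1N\Big)\Big(1-\frac1{N^2}\cdot\frac{(D-1)N+D+1}{(D+1)N+D-1}\Big)^{-1}.
\]
\end{itemize}
\end{theorem}

For the other parameters, we obtain the leading term of $\varepsilon$ in both limits. When $D\nmid K$, let
\[
\mu=\binom{D-1}{r}\Big/\binom{M}{r}.
\]

\begin{theorem}\label{thm:3}
For linear MPIR over any finite field, with $N\geq2$, $D\geq2$, and $K>2D$, the following hold.
\begin{itemize}
\item[(i)] If $D\nmid K$, then $\mu\leq N^{p}\varepsilon\leq\mu+\binom MD/N$. In particular, $\varepsilon\sim\mu N^{-p}$ as $N\to\infty$ with $K$ and $D$ fixed.
\item[(ii)] We have $N^{K/D}\varepsilon\geq1$, and $N^{K/D}\varepsilon\to1$ as $K\to\infty$ with $N$ and $D$ fixed.
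\end{itemize}
\end{theorem}

\begin{remark}
Together with~\cite{BU}, Theorem~\ref{thm:2} settles the linear capacity for $D=2$ and all $K$, and for $K\leq7$ and all $D$. Some values are listed below.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$(N,K,D)$ & $R_0$ & $\Clin$ & Upper bound of~\cite{BU}\\ \hline
$(2,5,2)$ & $82/135\approx0.6074$ & $14/23\approx0.6087$ & $8/13\approx0.6154$\\
$(3,5,2)$ & $57/80=0.7125$ & $5/7\approx0.7143$ & $18/25=0.7200$\\
$(5,5,2)$ & $22/27\approx0.8148$ & $40/49\approx0.8163$ & $50/61\approx0.8197$\\
$(4,7,3)$ & $552/707\approx0.7808$ & $18/23\approx0.7826$ & $48/61\approx0.7869$\\ \hline
\end{tabular}
\end{center}
For large $N$, Theorem~\ref{thm:3}(i) replaces the constant $1-r/D$ in~\eqref{eq:BU} by the smaller, sharp constant $\mu$. In Theorem~\ref{thm:3}(ii), the lower bound already follows from $R_0$, and the converse is new.
\end{remark}

\begin{remark}
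The subpacketization degree of our scheme is given in~\eqref{eq:L} and grows with $K$. We do not claim the rate $R$ for $L=(N-1)/D$. We also do not determine $\Clin$ exactly for $D\nmid K$ beyond Theorem~\ref{thm:2}, or decide whether nonlinear protocols can do better.
\end{remark}

\section{Proof of Theorem~\ref{thm:1}}
The scheme keeps the symmetric sums of~\cite{BU,HWS25} and adds blocks that take values in an exterior power. MDS-coded blocks were used in~\cite{BU} for $K\leq2D$, and a related alternating structure appears in private computation~\cite{SJPC}. Privacy is obtained from secret invertible matrices, as in~\cite{SJT}.

\subsection{Proposed Scheme}
We may assume that $q\geq K$, because a linear protocol over an extension of $\F$ is also linear over $\F$, with a larger $L$ and the same rate. Fix vectors $v_1,\dots,v_K\in\F^M$ of which any $M$ form a basis, such as the columns of a Vandermonde matrix.

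Take a rational $x\in\cX$ that attains $R$. Scale it so that all $x_j$ and the nonnegative numbers
\begin{equation}\label{eq:L}
\lambda=\binom Mw^{-1}\sum_{j=w}^M\binom Mj y_j,\qquad L=\frac{N(N-1)}{D}\,G_M
\end{equation}
are integers. Every answer will lie in the space $E$ below, and message $k$ will contribute to the subspace $E_k$:
\[
E=\bigoplus_{\emptyset\neq S\subseteq[K]}\F^{x_{|S|}}\ \oplus\ \big(\Lambda^w\F^M\big)^{\oplus\lambda},\qquad
E_k=\bigoplus_{S\ni k}\F^{x_{|S|}}\ \oplus\ \big(v_k\wedge\Lambda^{w-1}\F^M\big)^{\oplus\lambda}.
\]
These spaces do not depend on $W$. Write $E_S=\sum_{k\in S}E_k$ and $W^c=[K]\setminus W$.

\textbf{Step 1.} The user chooses surjective linear maps $\Psi_{n,k}:\F^L\to E_k$ with two properties.
\begin{itemize}
\item[(a)] For $k\in W^c$, we have $\Psi_{n,k}=\Gamma_n\Psi_k$. Here $\Psi_k:\F^L\to E_k$ is surjective, $\Gamma_n$ is an automorphism of $E$, and the map $z\mapsto(\Gamma_nz\bmod E_W)_{n\in[N]}$ is injective on $E_{W^c}$.
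\item[(b)] The map $(\xi_k)_{k\in W}\mapsto\big(\sum_{k\in W}\Psi_{n,k}\xi_k\big)_{n\in[N]}$ is injective on $(\F^L)^D$.
\end{itemize}

\textbf{Step 2.} The user draws independent, uniformly distributed invertible $L\times L$ matrices $\Pi_1,\dots,\Pi_K$, and sends the maps $\Phi_{n,k}=\Psi_{n,k}\Pi_k$, $k\in[K]$, to server $n$. The server returns $\sum_k\Phi_{n,k}X_k\in E$.

\textbf{Step 3.} The user computes $z=\sum_{k\in W^c}\Psi_k\Pi_kX_k$ from the answers modulo $E_W$, subtracts $\Gamma_nz$ from the $n$th answer, and solves for the demand messages.

\subsection{Proof of Validity of Step 1}
Fix $W$. We choose a basis of $E$ and give each basis vector a \emph{type}, which is a subset of $W^c$. The standard basis vectors of the summand indexed by $S$ have type $S\setminus W$. They are called \emph{clean} if $S\cap W=\emptyset$. In each copy of $\Lambda^w\F^M$, we use the vectors $\bigwedge_{k\in B}v_k$ with $B\subseteq W^c$ and $|B|=w$. Such a vector has type $B$ and is not clean.

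For $k\in W^c$, the space $E_k$ is spanned by the basis vectors whose type contains $k$. The space $E_W$ is spanned by the basis vectors that are not clean. Indeed, the quotient of $\Lambda^w\F^M$ by $\sum_{k\in W}v_k\wedge\Lambda^{w-1}\F^M$ is isomorphic to $\Lambda^w\F^{M-D}$, which is zero.

There are $(N-1)x_0$ basis vectors of empty type, since $y_0=0$. A given type of size $j\geq1$ has
\[
\eta_j=Nx_j-y_j+\lambda\mathbf 1_{\{j=w\}}
\]
basis vectors, of which $x_j$ are clean. By~\eqref{eq:cone} and~\eqref{eq:L},
\begin{equation}\label{eq:dom}
\sum_{j\geq i}\binom Mj\eta_j\leq N\sum_{j\geq i}\binom Mj x_j\qquad(1\leq i\leq M),
\end{equation}
with equality for $i=1$. It follows that
\begin{equation}\label{eq:dims}
\dim E=NG_M-x_0,\qquad \dim E_W=(N-1)G_M=DL/N.
\end{equation}

\emph{Surjections onto $E_k$ exist.} Vandermonde's identity and the definition of $\cV$ give
\begin{equation}\label{eq:G}
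G_{t+D}=NG_t\qquad(0\leq t\leq M-D).
\end{equation}
Also, $G_t$ is convex in $t$ because $x\geq0$. For $k\in W^c$, we sum~\eqref{eq:dom} over $i$, and then use~\eqref{eq:G} and convexity, to get
\begin{align*}
\dim E_k=\sum_{j\geq1}\frac jM\binom Mj\eta_j
&\leq N(G_M-G_{M-1})=N^2(G_{M-D}-G_{M-D-1})\\
&\leq\frac{N^2}{D}(G_M-G_{M-D})=L.
\end{align*}
All the spaces $E_k$ have the same dimension, so this bound holds for every $k$.

In the next two arguments we use the fact that a nonzero polynomial of degree at most $2$ in each variable takes a nonzero value over $\F$, since $q\geq3$.

\emph{Property (a).} Let $I$ be the set of basis vectors of nonempty type; it spans $E_{W^c}$. Let $I'$ be the set of pairs $(n,b')$ with $n\in[N]$ and $b'$ clean. By~\eqref{eq:dom}, $|I|=|I'|$, and the type of a uniform element of $I$ is stochastically no larger in size than that of a uniform element of $I'$. In both sets, the type is uniform given its size.

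Couple the two sizes monotonically, and take as types the corresponding initial segments of one random ordering of $W^c$. This yields a coupling of the uniform distributions on $I$ and $I'$ in which the first type is always contained in the second. The matrix of this coupling, multiplied by $|I|$, is doubly stochastic. By Birkhoff's theorem, its support contains a perfect matching.

Let the entry of $\Gamma_n$ in row $b'$ and column $b$ be a separate variable if the type of $b$ is contained in the type of $b'$, and zero otherwise. Then $\Gamma_nE_k\subseteq E_k$ for $k\in W^c$. Each $\det\Gamma_n$ is a nonzero polynomial, because the identity matrix has this pattern. The map in (a) is an $I'\times I$ matrix whose nonzero entries are distinct variables, and the perfect matching shows that its determinant is a nonzero polynomial. Choose values at which the product of these $N+1$ determinants is nonzero. Then $\Gamma_nE_k=E_k$ for $k\in W^c$, and (a) holds for any surjections $\Psi_k$.

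\emph{Property (b).} For $S\subseteq W$, the number $\dim E_S$ depends only on $|S|$. It is submodular in $S$, and hence concave in $|S|$. By~\eqref{eq:dims}, $N\dim E_S\geq|S|L$.

Rado's theorem~\cite{Rado} states that linearly independent vectors can be chosen, one from each member of a finite family of subspaces, provided that any $t$ members span a space of dimension at least $t$, for every $t$. Apply it to $L$ copies of each space $E_k^{\oplus N}$, $k\in W$. It shows that the determinant of the map $(\F^L)^D\to E_W^{\oplus N}$ in (b) is a nonzero polynomial in the entries of the maps $\Psi_{n,k}:\F^L\to E_k$. Multiply it by one maximal minor of each $\Psi_{n,k}$, and choose values at which the product is nonzero. This gives surjections that satisfy (b).

\subsection{Proofs of Recoverability and Privacy}
Modulo $E_W$, the $n$th answer equals $\Gamma_nz$, so (a) determines $z$. After the subtraction in Step~3, (b) determines $\Pi_kX_k$, and hence $X_k$, for all $k\in W$.

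The invertible $L\times L$ matrices act transitively on the surjections $\F^L\to E_k$. Thus, for every $W$ and $n$, the maps $\Phi_{n,1},\dots,\Phi_{n,K}$ are independent uniform surjections onto $E_1,\dots,E_K$. This distribution does not depend on $W$.

\subsection{Proof of Achievable Rate}
The spaces $E_k$ span $E$. By~\eqref{eq:dims}, the rate is
\[
\frac{DL}{N\dim E}=\frac{(N-1)G_M}{NG_M-x_0}=R.
\]
Hence $\Clin\geq R$, or equivalently,
\begin{equation}\label{eq:ach}
\varepsilon\geq\frac{x_0}{NG_M}\qquad\text{for all }x\in\cX\setminus\{0\}.
\end{equation}

\subsection{Proof of Strict Improvement}
Consider a nonzero nonnegative solution of~\eqref{eq:old}. One of $x_{M+1},\dots,x_K$ is positive, so $x_0,\dots,x_M$ are all positive. For its initial part, $y_j$ is the sum of the omitted terms $\binom Dt x_{j+t}$ with $j+t>M$. Thus $y_j=0$ for $j<w$, all $y_j$ are nonnegative, and $y_M>0$. Every inequality in~\eqref{eq:cone} is therefore strict. So $\cX_0\setminus\{0\}$ lies in the interior of $\cX$ relative to $\cV$, and $R\geq R_0$.

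Suppose that $R=R_0$, and let $\theta$ be the common maximum of $x_0/G_M$. The linear function $x_0-\theta G_M$ is nonpositive on $\cX$ and vanishes at an interior point. Hence it vanishes on $\cV$ and on the complexification of $\cV$. For every complex $\zeta$ with $\zeta^D=N$, the vector $x_j=(\zeta-1)^j$ lies in this complexification and has $G_M=\zeta^M$. Thus $\theta\zeta^M=1$ for all such $\zeta$. This forces $D\mid M$, that is, $D\mid K$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:2}}

\subsection{Proof of Achievability}
Let $x^\circ\in\cV$ have $x_w=1$ and $x_j=0$ for $j>w$. It is nonnegative, and its only nonzero $y_j$ is $y_w=N-1$. Hence $x^\circ\in\cX$.

For $D=2$ and odd $K$, the vector $x^\circ$ is a positive multiple of $x_j=(\sqrt N-1)^{j-M}-(-\sqrt N-1)^{j-M}$. For the latter,
\[
x_0=\frac{1+\gamma^M}{(\sqrt N-1)^{M}},\qquad G_M=N^{M/2}\frac{1-\gamma^M}{(\sqrt N-1)^{M}}.
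\]
For $K=2D+1$, the vector $x^\circ$ has $x_2=1$, $x_1=D/(N-1)$, and $x_0/x_1=D/(N-1)+(D-1)/2$. By~\eqref{eq:G}, $G_M=N(x_0+x_1)$. In both cases,~\eqref{eq:ach} gives the stated rate.

\subsection{Rank Profile of a Linear Protocol}
Fix any linear protocol. Let $E_n(S)$ be the span of the columns of the matrices $\Phi_{n,k}$, $k\in S$. Define $\hat E(S)$ in the same way after stacking the matrices of all $N$ servers. Then $\hat E(S)$ is a subspace of $\bigoplus_nE_n(S)$ that projects onto each summand.

Under demand $W$, recoverability means that the row space of the stacked matrix contains every vector supported on the blocks in $W$. Consequently,
\begin{equation}\label{eq:split}
\hat E(S)=\hat E(S\setminus W)\oplus\bigoplus_{k\in S\cap W}\hat E(\{k\}),\qquad\dim\hat E(\{k\})=L\quad(k\in W).
\end{equation}

We write $\av{\cdot}$ for $(N-1)/(DL)$ times the expectation over the queries, a uniform server index, and a uniform relabeling of all message indices in the expression. By privacy, \emph{a quantity that involves only one server has the same expectation under every demand}. Define
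\[
e_s=1-\av{\dim E_n(S)},\qquad |S|=s.
\]
Then $1=e_0\geq e_1\geq\dots\geq e_K$, and the rate is $(1-1/N)/(1-e_K)$. Thus $\varepsilon$ is the supremum of $e_K$ over all linear protocols.

Under demand $W$, and for $S\subseteq W^c$ of size $s$, put
\[
\alpha(W,S)=\sum_n\dim E_n(W\cup S)-\dim\hat E(W\cup S)\geq0.
\]
By~\eqref{eq:split}, $\dim\hat E(W\cup S)\geq DL+\dim E_n(S)$ for every $n$. Therefore,
\begin{equation}\label{eq:slack}
0\leq\av{\alpha(W,S)}\leq e_s-Ne_{s+D}.
\end{equation}
The resulting inequality $Ne_{s+D}\leq e_s$ is the recursion behind the converse of~\cite{BU}. We now derive further constraints.

\subsection{Proof of Converse for $D=2$}
The following lemma holds for every $D$. Its proof uses a Koszul-type complex. Such complexes are a standard way to test whether a family of subspaces has a common adapted basis; see~\cite[Ch.~1]{PP}.

\begin{lemma}\label{lem:cube}
If $k\geq D$, $m\geq1$, and $k+m\leq K$, then
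\[
N\sum_{j\ \mathrm{odd}}\binom mj e_{k+j}\leq\sum_{j\ \mathrm{even}}\binom mj e_{k+j-D}.
\]
\end{lemma}

\begin{proof}
For disjoint $A,B\subseteq[K]$, let $\cC_n(A,B)$ be the cochain complex with terms
\[
\cC_n^j(A,B)=\bigoplus_{T\subseteq B,\ |T|=j}E_n(A\cup T).
\]
Its differential maps summand $T$ into each summand $T\cup\{c\}$ by inclusion, with sign $(-1)^{|\{t\in T:\,t<c\}|}$. Let $\cH^j_n(A,B)$ be its cohomology. Define $\hat\cC$ and $\hat\cH$ in the same way from $\hat E$. We claim that, for $|A|=k$, $|B|=m\geq0$, and $j\geq2$,
\begin{equation}\label{eq:claim}
N\av{\dim\cH_n^j(A,B)}\leq\binom mj(e_{k+j-D}-Ne_{k+j}).
\end{equation}
For $j>m$ both sides are taken to be zero, and there is nothing to prove. We proceed by induction on $m$.

Pick $c\in B$, and put $B'=B\setminus\{c\}$ and $A'=A\cup\{c\}$. The summands with $c\in T$ form a subcomplex of $\cC_n(A,B)$, isomorphic to $\cC_n(A',B')$ shifted by one degree. The quotient is $\cC_n(A,B')$. The long exact sequence gives
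\begin{equation}\label{eq:les}
\dim\cH^j_n(A,B)\leq\dim\cH_n^j(A,B')+\dim\coker\iota_n,
\end{equation}
where $\iota_n:\cH_n^{j-1}(A,B')\to\cH_n^{j-1}(A',B')$ is induced by inclusion.

The map $\iota_n$ depends on one server only, so we may bound the expected dimension of its cokernel under any demand. Let $W$ consist of $c$ and $D-1$ elements of $A$. By~\eqref{eq:split}, $\hat\cC(A',B')$ is the direct sum of $\hat\cC(A,B')$ and the complex in which every summand is $\hat E(\{c\})$. The latter has no cohomology in positive degrees. Since $j\geq2$, the map $\hat\cH^{j-1}(A,B')\to\hat\cH^{j-1}(A',B')$ is therefore onto. It follows that the image of
\[
\varphi:\hat\cH^{j-1}(A',B')\to\bigoplus_n\cH_n^{j-1}(A',B')
\]
lies in $\bigoplus_n\operatorname{im}\iota_n$.

Next, use the long exact sequence of the inclusion $\hat\cC(A',B')\subseteq\bigoplus_n\cC_n(A',B')$. It embeds $\coker\varphi$ in the cohomology of the quotient complex in degree $j-1$. Bounding that cohomology by the dimension of the corresponding term, we obtain
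\[
\sum_n\dim\coker\iota_n\leq\dim\coker\varphi\leq\sum_{T\subseteq B',\ |T|=j-1}\alpha\big(W,(A\setminus W)\cup T\big).
\]
Each set $(A\setminus W)\cup T$ has size $k+j-D$. By~\eqref{eq:slack},
\[
N\av{\dim\coker\iota_n}\leq\binom{m-1}{j-1}(e_{k+j-D}-Ne_{k+j}).
\]
Together with~\eqref{eq:les}, the induction hypothesis, and Pascal's rule, this proves~\eqref{eq:claim}.

For $m\geq1$ the first differential is injective, so $\cH_n^0(A,B)=0$. Computing the Euler characteristic in two ways gives
\[
\sum_{j=0}^m(-1)^j\binom mj(1-e_{k+j})\leq\sum_{j\geq2\ \mathrm{even}}\av{\dim\cH^j_n(A,B)}.
\]
Multiply by $N$ and apply~\eqref{eq:claim}. The terms $Ne_{k+j}$ with even $j\geq2$ cancel, which leaves
\[
N\sum_{j\ \mathrm{odd}}\binom mj e_{k+j}\leq Ne_k+\sum_{j\geq2\ \mathrm{even}}\binom mj e_{k+j-D}.
\]
The lemma follows because $Ne_k\leq e_{k-D}$.
\end{proof}

Now let $D=2$ and let $K$ be odd. By~\eqref{eq:slack}, $e_j\leq N^{-j/2}$ for even $j$, and $Ne_{j+2}\geq N^{(K-j)/2}e_K$ for odd $j$. Lemma~\ref{lem:cube} with $k=2$ and $m=M$ yields
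\[
N^{K/2}e_K\leq\frac{\sum_{j\ \mathrm{even}}\binom MjN^{-j/2}}{\sum_{j\ \mathrm{odd}}\binom MjN^{-j/2}}=\frac{1+\gamma^M}{1-\gamma^M}.
\]
This proves part (i).

\subsection{Proof of Converse for $K=2D+1$}
We first prove a fact about weighted inclusion matrices. The weights are borrowed from the action of quantum $\mathfrak{sl}_2$ on tensor powers (see, e.g.,~\cite{FK}). They make the argument valid in every characteristic, and no result from that theory is needed.

Let $\Omega$ be a finite totally ordered set, and let $\tau$ be an indeterminate. For $S,A\subseteq\Omega$ and $a\in\Omega$, put $\nu_S(a)=|\{b\in S:b<a\}|$ and $\nu_S(A)=\sum_{a\in A}\nu_S(a)$. For a family $u=(u_S)$ of vectors over $\F(\tau)$, indexed by the $d$-subsets of $\Omega$, define
\[
\sigma_A(u)=\sum_{S\supseteq A}\tau^{\nu_S(A)}u_S.
\]
Order the $d$-subsets lexicographically, so that $S\prec T$ when the least element of $S\triangle T$ belongs to $S$.

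\begin{lemma}\label{lem:lead}
Let $1\leq r\leq d$. Suppose that $\sigma_A(u)=0$ whenever $|A|=d-r$, and that $u_S=0$ for all $S\succ T$.
\begin{itemize}
\item[(i)] The vector $u_T$ is a linear combination of the vectors $\sigma_A(u)$ with $A\subseteq\Omega\setminus T$ and $|A|>d-r$.
\item[(ii)] If $r=1$ and $u_T\neq0$, then $T$ is a \emph{ballot subset} of $\Omega$: every initial segment $P$ of $\Omega$ satisfies $|P\cap T|\leq|P\setminus T|$.
\end{itemize}
\end{lemma}

\begin{proof}
For $A\subseteq S$ we have $\nu_S(c)-\nu_A(c)=\nu_{S\setminus A}(c)$. Hence, for $|A|<d$,
\[
\sum_{c\notin A}\tau^{-\nu_A(c)}\sigma_{A\cup\{c\}}(u)=(1+\tau+\dots+\tau^{d-|A|-1})\,\sigma_A(u).
\]
By downward induction, $\sigma_A(u)=0$ whenever $|A|\leq d-r$.

For every initial segment $P$, we claim that
\begin{equation}\label{eq:id}
\sum_{A\subseteq P\setminus T}(-1)^{|A|}\tau^{-\nu_T(A)}\sigma_{A\cup(T\setminus P)}(u)=\tau^{\nu_T(T\setminus P)}u_T.
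\end{equation}
On the left, $u_S$ occurs only if $S\supseteq T\setminus P$, and its coefficient is then
\[
\tau^{\nu_S(T\setminus P)}\prod_{a\in(S\setminus T)\cap P}\big(1-\tau^{\nu_S(a)-\nu_T(a)}\big).
\]
Suppose that $S\neq T$. Then $T\setminus S$ is a nonempty subset of $P$, so $a=\min(S\triangle T)$ lies in $P$. If $a\in T$, then $u_S=0$. If $a\in S$, then $\nu_S(a)=\nu_T(a)$ and the coefficient vanishes. This proves~\eqref{eq:id}.

Taking $P=\Omega$ gives (i). If $|P\cap T|>|P\setminus T|$, then all sets $A\cup(T\setminus P)$ in~\eqref{eq:id} have size at most $d-1$. For $r=1$ this forces $u_T=0$, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:second}
If $D\nmid K$, then
\begin{equation}\label{eq:second}
e_{D+r}-e_K\leq\mu(e_D-e_K)+\beta\Big(\frac{e_D}{N}-e_K\Big)
\end{equation}
holds with $\beta=\binom MD$. If $K=2D+1$, it holds with $\beta=1$.
\end{lemma}

\begin{proof}
Let $U_n\subseteq(\F^L)^K$ be the row space of $[\Phi_{n,1},\dots,\Phi_{n,K}]$. Let $Z_n(S)$ consist of the vectors of $U_n$ whose blocks in $S$ are zero, so that $\av{\dim Z_n(S)}=e_{|S|}-e_K$. Define $\hat Z(S)$ in the same way from $\hat U=\sum_nU_n$. For a $D$-set $W$, put
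\[
Y_n(W)=Z_n(W)\cap\sum_{W'}Z_n(W'),
\]
where $W'$ ranges over the $D$-subsets of $W^c$.

\emph{A bound on $Y_n(W)$.} Under demand $W$, the space $\hat U$ contains all vectors supported on $W$. Write a vector of $Y_n(W)$ as a sum of vectors from the spaces $Z_n(W')$, and set the blocks in $W$ to zero in each term. This shows that $Y_n(W)\subseteq\sum_{W'}\hat Z(W\cup W')$. The addition map $\bigoplus_nU_n\to\hat U$ has a kernel of dimension $\kappa=\sum_n\dim U_n-\dim\hat U\geq 0$. Therefore,
\[
\sum_n\dim Y_n(W)\leq\kappa+\sum_{W'}\dim\hat Z(W\cup W')\leq\sum_{W'}\Big(\sum_n\dim U_n-\dim\hat E(W\cup W')\Big).
\]
Since $\dim\hat E(W\cup W')\geq DL+\dim E_n(W')$ for every $n$, we get
\begin{equation}\label{eq:Y}
\av{\dim Y_n(W)}\leq\binom MD\Big(\frac{e_D}N-e_K\Big).
\end{equation}

\emph{The general inequality.} The rest of the proof concerns a single row space. We omit $n$ and extend scalars to $\F(\tau)$, which changes no dimensions. Order $[K]$ uniformly at random. Let $O$ consist of the last $r+1$ elements, let $o$ be the last element, and put $\Omega=[K]\setminus O$ and $d=D-1$. Consider the linear map
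\[
\bigoplus_{S\subseteq\Omega,\ |S|=d}Z(O\cup S)\longrightarrow\bigoplus_{A\subseteq\Omega,\ |A|=d-r}Z(O\cup A),\qquad u\mapsto(\sigma_A(u))_A.
\]
Let $\cK_T$ be the space of all $u_T$ such that $u$ is in the kernel and $u_S=0$ for $S\succ T$. The kernel has dimension $\sum_T\dim\cK_T$. We have $|O\cup S|=D+r$, $|O\cup A|=D$, and $\binom{|\Omega|}{d-r}/\binom{|\Omega|}{d}=\mu$. Hence rank--nullity gives
\begin{equation}\label{eq:rn}
e_{D+r}-e_K\leq\mu(e_D-e_K)+\binom{|\Omega|}{d}^{-1}\Big\langle\sum_T\dim\cK_T\Big\rangle.
\end{equation}

Put $W_T=T\cup\{o\}$, so that $\cK_T\subseteq Z(W_T)$. Each vector $\sigma_A(u)$ in Lemma~\ref{lem:lead}(i) vanishes on $(O\setminus\{o\})\cup A$. This set is disjoint from $W_T$ and has at least $D$ elements. Thus $\cK_T\subseteq Y(W_T)$. Now~\eqref{eq:Y} and~\eqref{eq:rn} give~\eqref{eq:second} with $\beta=\binom MD$.

\emph{The case $K=2D+1$.} Here $r=1$ and $|\Omega|=2d+1$. Let $J_T$ be the set of $c\in\Omega\setminus T$ for which $T$ is a ballot subset of $\Omega\setminus\{c\}$. Take $u$ as in the definition of $\cK_T$, and fix $c\in\Omega\setminus T$. The $c$th block of $u_S$ is zero when $c\in S$. The $c$th blocks therefore form a family on $\Omega\setminus\{c\}$ that satisfies the hypotheses of Lemma~\ref{lem:lead}. By part (ii) of that lemma, every vector of $\cK_T$ is supported on the blocks in $J_T$.

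The number of ballot $d$-subsets of a $2d$-set is the Catalan number $\binom{2d}{d}/(d+1)$, so
\[
\sum_T|J_T|=\frac{2d+1}{d+1}\binom{2d}{d}=\binom{|\Omega|}{d}.
\]
Fix the positions of $T$ in the random order. Given $W_T$, the set $J_T$ is a uniform subset of $W_T^c$ of a fixed size. The dimension of the subspace of $Y(W_T)$ supported on $J$ is supermodular in $J$ and is zero for $J=\emptyset$. Its average over the $t$-subsets $J$ of $W_T^c$ is therefore convex in $t$, and is at most $(t/M)\dim Y(W_T)$. So the last term of~\eqref{eq:rn} is at most $\av{\dim Y_n(W)}/M$. Since $\binom MD=M$, inequality~\eqref{eq:Y} gives $\beta=1$.
\end{proof}

For $K=2D+1$ we have $\mu=(D-1)/(D+1)$. By~\eqref{eq:slack}, $Ne_K\leq e_{D+1}$ and $e_D\leq1/N$. Lemma~\ref{lem:second} then yields $(N+\mu)e_K\leq(\mu+1/N)/N$, that is,
\[
e_K\leq\frac{1}{N^2}\cdot\frac{(D-1)N+D+1}{(D+1)N+D-1}.
\]
This proves part (ii). \hfill$\square$

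\section{Proof of Theorem~\ref{thm:3}}

\subsection{Proof of (i)}
Take $x=x^\circ$. For $j\leq w$,
\[
\binom{M-r}{j}\Big/\binom Mj=\binom{M-j}{r}\Big/\binom Mr\geq\mu,
\]
so $G_{M-r}\geq\mu G_M$. Since $M-r=(p-1)D$, identity~\eqref{eq:G} gives $G_{M-r}=N^{p-1}x_0$. By~\eqref{eq:ach}, $N^p\varepsilon\geq\mu$.

For the upper bound, it suffices to consider protocols with $e_K>0$. By~\eqref{eq:slack} and Lemma~\ref{lem:second} with $\beta=\binom MD\geq1$,
\[
N^{p-1}e_K\leq e_{D+r}\leq\Big(\mu+\frac\beta N\Big)e_D\leq\frac1N\Big(\mu+\frac\beta N\Big).
\]

\subsection{Proof of (ii)}
The vector $x_j=(N^{1/D}-1)^j$ belongs to $\cX_0$ and has $x_0/G_M=N^{-M/D}$. By~\eqref{eq:ach}, $N^{K/D}\varepsilon\geq1$.

For the converse, fix a protocol with $e_K>0$, and put $\rho=N^{-1/D}$ and $a_i=\rho^{-i}e_i$. By~\eqref{eq:slack}, $a_{i+D}\leq a_i$. Also, $a_0=1$ and $0<a_i\leq N$. We first find a window on which $a$ is nearly $D$-periodic, and then use Lemma~\ref{lem:cube} to show that it is nearly constant there.

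Fix $m\geq1$, let $\ell=(m+2)D$, and assume that $M\geq\ell$. The sums $\Theta_s=a_s+\dots+a_{s+D-1}$ are nonincreasing in $s$ and lie in $[0,DN]$. Hence some multiple $s$ of $\ell$, with $0\leq s\leq M-\ell$, satisfies
\[
\Theta_s-\Theta_{s+\ell}\leq\delta:=\frac{DN}{\lfloor M/\ell\rfloor}.
\]
Let $b$ be the $D$-periodic sequence that agrees with $a$ at $s,\dots,s+D-1$. Then $a_i\leq b_i$ for $s\leq i\leq K$, and $a_i\geq b_i-\delta$ for $s\leq i\leq s+\ell$.

In terms of $a$, Lemma~\ref{lem:cube} states that
\[
\sum_{j\ \mathrm{odd}}\binom mj\rho^ja_{k+j}\leq\sum_{j\ \mathrm{even}}\binom mj\rho^ja_{k+j-D}.
\]
Write $b_i=\sum_{\omega^D=1}\hat b_\omega\omega^i$. Applying the last inequality for $s+D\leq k<s+2D$ shows that the $D$-periodic sequence
\[
2^m\delta+\sum_{j=0}^m\binom mj(-\rho)^jb_{k+j}=2^m\delta+\sum_{\omega^D=1}\hat b_\omega(1-\rho\omega)^m\omega^k
\]
is nonnegative. Each of its Fourier coefficients is thus at most its mean in absolute value. As $\hat b_1\leq N$, we get
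\[
|\hat b_\omega|\,|1-\rho\omega|^m\leq N(1-\rho)^m+2^m\delta\qquad(\omega\neq1).
\]
Since $D\mid s$, we have $b_s=a_s\leq1$. Therefore,
\[
N^{K/D}e_K=a_K\leq b_K\leq1+2\sum_{\omega^D=1,\ \omega\neq1}\frac{N(1-\rho)^m+2^m\delta}{|1-\rho\omega|^m}.
\]
The right side does not depend on the protocol. Let $K\to\infty$, so that $\delta\to0$, and then let $m\to\infty$. Because $|1-\rho\omega|>1-\rho$ for $\omega\neq1$, we obtain $\limsup_{K\to\infty}N^{K/D}\varepsilon\leq1$. \hfill$\square$

\section{An Illustrative Example}
Let $N=2$, $K=5$, $D=2$, and $q\geq5$. Then $M=3$, $w=2$, $x^\circ=(5,2,1,0)$, $\lambda=1$, and $L=14$. Each server returns two symbols of each message, one sum for each pair of messages, and one block of three symbols in $\Lambda^2\F^3$. This makes $23$ symbols.

Call the demand messages $a,b$ and the interference messages $c,d,e$. Subscripts denote coordinates after multiplication by the secret matrices $\Pi_k$. The user reads the coded block in the basis $v_c\wedge v_d$, $v_c\wedge v_e$, $v_d\wedge v_e$. Let $\Delta$ be the invertible matrix whose columns are $v_a\wedge v_c$, $v_b\wedge v_c$, $v_a\wedge v_b$ in this basis. One valid choice in Step~1 produces the following answers.

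\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|}
\hline
Server 1 & Server 2\\ \hline
$a_1,\ a_2,\ b_1,\ b_2$ & $a_8,\ a_9,\ b_8,\ b_9$\\
$c_1,\ c_2,\ d_1,\ d_2,\ e_1,\ e_2$ & $c_3,\ c_4,\ d_3,\ d_4,\ e_3,\ e_4$\\ \hline
$a_3+c_3,\ a_4+d_3,\ a_5+e_3$ & $a_{10}+c_1,\ a_{11}+d_1,\ a_{12}+e_1$\\
$b_3+c_4,\ b_4+d_4,\ b_5+e_4$ & $b_{10}+c_2,\ b_{11}+d_2,\ b_{12}+e_2$\\
$c_5+d_5,\ c_6+e_5,\ d_6+e_6$ & $c_7+d_7,\ c_8+e_7,\ d_8+e_8$\\
$a_7+b_8$ & $a_{14}+b_1$\\ \hline
$\begin{bmatrix}c_7+d_7\\c_8+e_7\\d_8+e_8\end{bmatrix}+\Delta\begin{bmatrix}a_6\\b_6\\a_8+b_7\end{bmatrix}$ &
$\begin{bmatrix}c_5+d_5\\c_6+e_5\\d_6+e_6\end{bmatrix}+\Delta\begin{bmatrix}a_{13}\\b_{13}\\a_1+b_{14}\end{bmatrix}$\\ \hline
\end{tabular}
\end{center}

Every interference term that is mixed with demand symbols at one server is downloaded by itself from the other server. After cancelling these terms and inverting $\Delta$, the user knows all demand symbols except $a_7$, $b_7$, $a_{14}$, and $b_{14}$. Each of these four appears in a sum with a known symbol, so it is recovered too.

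At either server, each message $k$ contributes eight distinct coordinates: two by themselves, four in sums, and two that span the plane $v_k\wedge\F^3$ in the coded block. The server thus sees five independent uniform surjections onto $E_1,\dots,E_5$, whatever the demand is.

The user obtains $28$ demand symbols from $46$ downloaded symbols. The rate is $14/23$, which by Theorem~\ref{thm:2} is the linear capacity. For the same parameters, the scheme of~\cite{HWS25} has rate $82/135$ and uses $82$ subpackets per message.

\end{document}
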